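\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\bar{\mathbf{p}}}
\newcommand{\hR}{\hat{\mathbf{R}}}

\begin{document}
\title{Secure Edge Computing via Fading Memory:\\
A Corrected Regret Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A device that offloads tasks to $K$ edge servers must learn which of them are
safe, while a jammer blocks a random subset in each of $T$ slots. Li, Chen and
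Giannakis proposed the SAVE-S algorithm for this problem, with a theorem implying
regret at most $2\sqrt{TK\ln K}$. That theorem is false as stated, since SAVE-S
can incur linear regret with two servers. This paper gives a corrected version
with a short proof. The risk estimator is replaced by the last observed risk,
discounted once per slot. With no knowledge of the jamming distribution, the
resulting algorithm attains $2\sqrt{TK\ln K}$ with the original constant and
stepsize. It also attains the corrected general bound, with side observations and
adaptive stepsizes, within a factor of six. The main step is the observation that
the events ``the server is next selected in slot $s$'' are disjoint. The epochs,
rejection sampling and concentration inequalities of earlier near-optimal
analyses are not needed.
\end{abstract}

\section{Introduction}

Edge computing lets a low-power device in the Internet of Things hand its tasks to
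a nearby server. Servers differ in their security risk, which the device learns
only after using them or from other devices. Under jamming, the set of reachable
servers also changes from slot to slot. Server selection is then a multi-armed
bandit problem with sleeping arms and side observations.

Li, Chen and Giannakis \cite{li2018} introduced this formulation. Their main
result \cite[Theorem~1]{li2018} bounds the regret of SAVE-S when the reachable sets
follow a fixed but unknown distribution. (Throughout, \cite{li2018} means the
preprint of May 2018.) SAVE-S charges no risk to a server while it is jammed and
unobserved. A server that is rarely reachable therefore looks safe, and the
theorem fails.

Valid results for this problem divide according to what the learner knows. If the
distribution is known, one divides each observed risk by the selection probability
averaged over the jamming, and a standard analysis applies
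\cite{neu2014,balseiro2019}. The difficulty lies in the unknown case, where this
average cannot be computed. Efficient algorithms first reached regret of order
$T^{4/5}$ \cite{kanade2009}, and then $T^{2/3}$ \cite{neu2014}. Estimating the
average gives $\tilde{\mathcal O}(K\sqrt{2^KT})$, or
$\tilde{\mathcal O}(K^2\sqrt T)$ for independently jammed servers
\cite{saha2020}. The closest result is that of Schneider and Zimmert
\cite{schneider2023}, who obtain $\tilde{\mathcal O}(\sqrt{KT})$ in the more
general cross-learning model. They use epochs, delayed snapshots of the policy,
sample splitting and rejection sampling, and their proof controls three bias terms
on concentration events. The extensions to high probability \cite{huang2024} and
to a fixed feedback graph \cite{huang2025} keep this construction.

The present paper never estimates the averaged probability. Its starting point is
an idea of Neu and Valko \cite{neu2014}, related to geometric resampling
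\cite{neu2013}: charge a server its last observed risk until it is observed again.
They use this rule when all reachable servers reveal their risks, so that the
observation probabilities are constant, and they ask whether the technique can give
$\sqrt T$ regret under bandit feedback. The new step here is to discount the stored
risk at the fastest rate at which a selection probability can fall. The results are
the following.
\begin{enumerate}
\item[\textbf{c1)}] Theorem 1 of \cite{li2018} is false. A correction has to change
both the algorithm and the quantity $Q_t$ in the bound (Proposition~\ref{prop}).
\item[\textbf{c2)}] For an unknown distribution, a short argument proves the
corrected bound within a factor of six (Theorem~\ref{thm.main}). The bound
$2\sqrt{TK\ln K}$ is recovered with no loss (Corollary~\ref{cor.fixed}).
\item[\textbf{c3)}] For a known distribution, the corrected bound holds with the
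original constants (Theorem~\ref{thm.known}). This part is a standard argument,
included for completeness.
\end{enumerate}

\noindent\textbf{Notations:} Bold letters are vectors, and $x(k)$ is an entry of
$\mathbf x$. Squares, exponentials and inequalities act on each entry. The
$\ell_1$ norm is $\|\cdot\|$, the indicator is $\one(\cdot)$, and
$\tilde{\mathcal O}$ hides logarithms of $K$ and $T$.

\section{Models and Problem Statements}

The bound in \cite{li2018} concerns one device at a time, so the device index is
dropped.

\subsection{Modeling preliminaries}

\emph{Security risk.} The servers form the set $\cK=\{1,\dots,K\}$, with $K\ge2$.
Server $k$ carries risk $r_t(k)$ in slot $t$.

\emph{Jamming attacks.} The device sees a nonempty set $\cK_t\subseteq\cK$ of
reachable servers, selects $a_t\in\cK_t$, and observes $r_t(a_t)$.

\emph{Device cooperation.} Other devices then report the risks of the servers in
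a set $\cS_t\subseteq\cK$, which may be empty.

All algorithms below use the selection rule of SAVE-S. Given estimates
$\hat{\mathbf r}_s\ge\mathbf 0$ and their sums
$\hR_t:=\sum_{s\le t}\hat{\mathbf r}_s$, the device draws $a_t$ with fresh
randomness from $p_t(\cdot\,|\,\cK_t)$, where
\begin{equation}\label{eq.p}
p_t(k\,|\,A):=\frac{\one(k\in A)\,e^{-\eta_t\hat R_{t-1}(k)}}
{\sum_{m\in A}e^{-\eta_t\hat R_{t-1}(m)}},\qquad \emptyset\ne A\subseteq\cK .
\end{equation}
Let $\cF_t$ be the $\sigma$-field generated by $\cS_t$ and everything before slot
$t$. The stochastic model, which \cite{li2018} describes informally, is taken to
mean the following.

\smallskip
\noindent\textbf{(as1)} \textit{The risks $r_t(k)\in[0,1]$ are arbitrary, and
fixed in advance.}

\noindent\textbf{(as2)} \textit{Each $\cK_t$ has the same distribution $\nu$ and is
independent of $\cF_t$.}

\noindent\textbf{(as3)} \textit{The stepsizes $\eta_t>0$ are nonincreasing, and
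$\eta_t$ is determined by the observations before slot $t$.}
\smallskip

Thus $\cS_t$ may depend on the past in any way, but not on the current jamming or
selection. Monotone stepsizes are also used in the proof in \cite{li2018}. By (as2),
\begin{equation}\label{eq.pbar}
\bar p_t(k):=\sum_A\nu(A)\,p_t(k\,|\,A)=\Prob(a_t=k\,|\,\cF_t).
\end{equation}
Fix any map $\Phi$ with $\Phi(A)\in A$, and define the regret
\begin{equation}
\Reg:=\sum_{t=1}^T\big[r_t(a_t)-r_t(\Phi(\cK_t))\big].
\end{equation}
The benchmark of \cite{li2018}, the best server list, is the map that picks a
server of least total risk in $A$. The upper bounds below hold for every $\Phi$.

\subsection{The stated bound and its correction}

Let $o_t(k):=1$ for $k\in\cS_t$, and $o_t(k):=p_t(k\,|\,\cK_t)$ otherwise. This is
the sum over incoming edges in the side observation graph of \cite{li2018}. With
parameters $\mu_t>0$ determined by the past, the SAVE-S estimator and the
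associated quantity $Q_t$ are
\begin{equation}\label{eq.saves}
\hat r_t(k)=\frac{r_t(k)\,\one(k\in\{a_t\}\cup\cS_t)}{\mu_t+o_t(k)},\qquad
Q_t:=\sum_{k=1}^K\frac{p_t(k\,|\,\cK_t)}{\mu_t+o_t(k)} .
\end{equation}
Theorem 1 of \cite{li2018} asserts that
\begin{equation}\label{eq.claim}
\E[\Reg]\le\E\bigg[\sum_{t=1}^T\Big(\mu_t+\frac{\eta_t}2\Big)Q_t
+\frac{\ln K}{\eta_{T+1}}\bigg].
\end{equation}
If $|\cK_t|\le2$, then $Q_t\le2$ under any selection rule. The choice
$\eta_t=2\mu_t=\sqrt{\ln K/(2T)}$ then makes the right side at most
$2\sqrt{2T\ln K}$. For large $T$, each part of the next result contradicts this.

\begin{proposition}\label{prop}
Consider instances satisfying (as1) and (as2), with $|\cK_t|\le2$,
$\cS_t=\emptyset$, and the best server list as benchmark.
\begin{enumerate}
\item[(i)] There is one with $K=2$ on which SAVE-S has $\E[\Reg]\ge T/64$, for all
stepsizes and all $\mu_t\le1/2$.
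\item[(ii)] For every algorithm, even one that knows $\nu$, there is one with
$K=2T$ on which $\E[\Reg]\ge T/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app.prop}.
\end{proof}

The gap in \cite{li2018} is in the last display of its Appendix A. A bound proved
when \emph{all} slots have the same reachable set is applied there after
conditioning on the set of a \emph{single} slot.

By (i) the algorithm must change, and by (ii) so must $Q_t$. The correction adopted
here averages over the jamming. Let $\bar o_t(k):=1$ for $k\in\cS_t$ and
$\bar o_t(k):=\bar p_t(k)$ otherwise, and put
\begin{equation}\label{eq.Qbar}
\bar Q_t:=\sum_{k=1}^K\frac{\bar p_t(k)}{\mu_t+\bar o_t(k)}
\;\le\; d_t:=\min\{K,\,K+1-|\cS_t|\}.
\end{equation}
The inequality holds because each term is at most one, as is the sum of the terms
with $k\in\cS_t$. It is the same estimate that \cite{li2018} uses for $Q_t$.
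Moreover, $\bar Q_t=Q_t$ when the reachable set is constant.

\section{Edge Computing under Unknown Stochastic Jamming}

Here, as in \cite{li2018}, the device knows nothing about $\nu$ and so cannot
compute $\bp_t$.

\subsection{SAVE-M for stochastic jamming}

Split the risk into its reported and hidden parts,
\begin{equation}
g_t(k):=r_t(k)\one(k\in\cS_t),\qquad h_t(k):=r_t(k)\one(k\notin\cS_t).
\end{equation}
The reported part is used as it is. The hidden part passes through a memory
$\bz_t$, with $\bz_0=\mathbf 0$:
\begin{equation}\label{eq.est}
z_t(k):=\begin{cases}\beta_t\,h_t(k),&k=a_t,\\
\beta_t\,z_{t-1}(k),&k\ne a_t,\end{cases}
\qquad\qquad \hat{\mathbf r}_t:=\mathbf g_t+\bz_t .
\end{equation}
The discount factor is
\begin{equation}\label{eq.beta}
\beta_t:=\frac{\theta_t}{1+c\eta_t},\qquad
\theta_t:=K^{\eta_{t+1}/\eta_t-1}\le1,
\end{equation}
where $c=1$ for a device that does not cooperate ($\cS_t=\emptyset$ for all $t$),
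and $c=3$ otherwise. With a fixed stepsize and no cooperation,
$\beta_t=1/(1+\eta)$. The scheme, called SAVE-M for ``memory,'' is listed as
Algorithm~\ref{alg}. It takes $\mathcal O(K)$ time and space per slot.

\begin{algorithm}[t]
\caption{SAVE-M for one device}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\hR_0=\bz_0=\mathbf 0$, and stepsize $\eta_1$.
\For{$t=1,\dots,T$}
\State Observe $\cK_t$ and draw $a_t\sim p_t(\cdot\,|\,\cK_t)$ as in \eqref{eq.p}.
\State Observe the risks of $\{a_t\}\cup\cS_t$, and set $\eta_{t+1}$.
\State Form $\bz_t$ and $\hat{\mathbf r}_t$ by \eqref{eq.est}, and let
$\hR_t=\hR_{t-1}+\hat{\mathbf r}_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

\begin{theorem}\label{thm.main}
Under (as1)--(as3) with $\eta_1\le1$, SAVE-M satisfies, for every choice of
$\mu_t>0$,
\begin{equation}\label{eq.main}
\E[\Reg]\le\E\bigg[2c\sum_{t=1}^T\Big(\mu_t+\frac{\eta_t}2\Big)\bar Q_t
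+\frac{3\ln K+1}{\eta_{T+1}}\bigg].
\end{equation}
This is at most six times the right side of \eqref{eq.claim}, with $\bar Q_t$ in
place of $Q_t$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app.main}.
\end{proof}

All stepsizes proposed for SAVE-S have $\eta_1\le1$. Since SAVE-M does not use
$\mu_t$, a single run satisfies \eqref{eq.main} for all choices of $\mu_t$.

The proof adds two facts to the usual inequality for exponential weights. First,
the benchmark is not overcharged. A stored risk fades at least as fast as the
probability of selecting its server can fall, so in expectation it is overwritten
before it has been counted too often. Second, the device is barely undercharged.
Each selection reads the value stored at the previous selection of the same server,
so the true and estimated risks telescope, up to what has faded or is still stored.

The fixed-stepsize bound of \cite[Corollary~1]{li2018} is recovered exactly.

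\begin{corollary}\label{cor.fixed}
Without cooperation and with $\eta_t=\sqrt{\ln K/(KT)}$, SAVE-M satisfies
\begin{equation}
\E[\Reg]\le2\sqrt{TK\ln K}.
\end{equation}
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app.fixed}.
\end{proof}

Unlike the bound of \cite{schneider2023}, this one has no factor logarithmic in
$T$. For a cooperating device, the stepsize can be adapted to the observable
numbers $d_t$ in \eqref{eq.Qbar}, without knowing $T$.

\begin{corollary}\label{cor.ada}
With $\eta_t=\sqrt{\ln K/(K+\sum_{s<t}d_s)}$, SAVE-M satisfies
\begin{equation}\label{eq.ada}
\E[\Reg]\le11\,\E\Bigg[\sqrt{\Big(K+\sum_{t=1}^Td_t\Big)\ln K}\,\Bigg].
\end{equation}
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app.ada}.
\end{proof}

Dividing \eqref{eq.ada} by $2\sqrt{TK\ln K}$ gives the bound on the value of
cooperation in \cite[Corollary~3]{li2018}, up to the factor $11/2$.

\section{Edge Computing under Known Stochastic Jamming}

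A device that knows $\nu$ can compute $\bar o_t$. It can then combine the implicit
exploration of \cite{kocak2014} with the averaged weights of
\cite{neu2014,balseiro2019}, and no constant is lost.

\begin{theorem}\label{thm.known}
Under (as1)--(as3), SAVE-S with $\bar o_t$ in place of $o_t$ satisfies
\eqref{eq.claim} with $\bar Q_t$ in place of $Q_t$. In particular,
\eqref{eq.claim} holds as stated when the reachable set is constant.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app.known}.
\end{proof}

\begin{remark}
The proof needs only that $\bar o_t(k)$ is the conditional probability of observing
the risk of $k$. For an arbitrary fixed jamming sequence, it therefore applies to
the $K!$ server lists, viewed as arms that are always available. This gives the
adversarial bound \cite[Theorem~2]{li2018}, in expectation, when
$\cS_t\subseteq\cK_t$. No claim is made here about that theorem for other $\cS_t$.
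\end{remark}

\section{Conclusions}

The regret bound stated for SAVE-S under stochastic jamming does not hold. Its
main consequence, regret at most $2\sqrt{TK\ln K}$ for an unknown jamming
distribution, does hold once the estimator is replaced by a fading memory. The
corrected general bound was proved exactly for a known distribution, and within a
factor of six for an unknown one. Whether that factor can be reduced to one is not
settled here.

\appendix

\subsection{Proof of Theorem \ref{thm.main}}\label{app.main}

For the analysis only, draw $\cK_{T+1}$ and $a_{T+1}$ in one extra slot, with
$\cS_{T+1}=\emptyset$. Let $u(k):=\nu(\{A:\Phi(A)=k\})$, so that
$\E[r_t(\Phi(\cK_t))]=\mathbf u^\top\mathbf r_t$.

The first lemma is the textbook bound for exponential weights \cite{cesa2006}, with
a ``be the leader'' term \cite{kalai2005}, averaged over reachable sets as in
\cite{kanade2009}. It holds for any estimator.

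\begin{lemma}\label{lem.ew}
If $\hat{\mathbf r}_t=\mathbf x_t+\mathbf y_t$ with
$\mathbf x_t,\mathbf y_t\ge\mathbf 0$, then on every sample path
\begin{equation}
\sum_{t=1}^T\Big[\bp_t^\top\Big(\mathbf x_t-\frac{\eta_t}2\mathbf x_t^2\Big)
+\bp_{t+1}^\top\mathbf y_t\Big]\le\mathbf u^\top\hR_T+\frac{\ln K}{\eta_{T+1}} .
\end{equation}
\end{lemma}
\begin{proof}
Fix $A$, write $\mathbf p_t$ for $p_t(\cdot\,|\,A)$, and set
$F_\eta(\mathbf R):=-\frac1\eta\ln\big(\frac1{|A|}\sum_{m\in A}e^{-\eta R(m)}\big)$.
With $\mathbf R':=\hR_{t-1}+\mathbf x_t$,
\begin{align*}
F_{\eta_t}(\mathbf R')-F_{\eta_t}(\hR_{t-1})
&=-\tfrac1{\eta_t}\ln\big(\mathbf p_t^\top e^{-\eta_t\mathbf x_t}\big)
\stackrel{(a)}{\ge}\mathbf p_t^\top\big(\mathbf x_t-\tfrac{\eta_t}2\mathbf x_t^2\big),\\
F_{\eta_{t+1}}(\mathbf R')-F_{\eta_t}(\mathbf R')&\stackrel{(b)}{\ge}0,\\
F_{\eta_{t+1}}(\hR_t)-F_{\eta_{t+1}}(\mathbf R')
&=\tfrac1{\eta_{t+1}}\ln\big(\mathbf p_{t+1}^\top e^{\eta_{t+1}\mathbf y_t}\big)
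\stackrel{(c)}{\ge}\mathbf p_{t+1}^\top\mathbf y_t .
\end{align*}
Here (a) uses $\ln x\le x-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$; (b) is the power
mean inequality; and (c) is Jensen's inequality. Summed over $t$, the left sides
telescope to
$F_{\eta_{T+1}}(\hR_T)\le\hat R_T(\Phi(A))+\ln K/\eta_{T+1}$. Now average over
$A\sim\nu$.
\end{proof}

The second lemma explains the choice of $\beta_t$.

\begin{lemma}\label{lem.stable}
SAVE-M satisfies $\bp_{t+1}\ge\beta_t\bp_t$.
\end{lemma}
\begin{proof}
We have $e^{\eta_tg_t(k)}\le1+(c-1)\eta_t$, because $\mathbf g_t=\mathbf 0$ when
$c=1$, and $e^x\le1+2x$ on $[0,1]$. Since $z_t(k)\le1/(1+c\eta_t)$,
\[
e^{-\eta_t\hat r_t(k)}\ge\frac{1-\eta_tz_t(k)}{1+(c-1)\eta_t}\ge\frac1{1+c\eta_t}.
\]
Fix $A$, and let $q$ be the distribution on $A$ proportional to
$e^{-\eta_t\hat R_t(\cdot)}$. Adding $\hat{\mathbf r}_t$ increases no weight in
\eqref{eq.p}, so $q(k)\ge p_t(k\,|\,A)/(1+c\eta_t)$. With
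$\rho:=\eta_{t+1}/\eta_t\le1$, concavity gives
$\sum_mq(m)^\rho\le K^{1-\rho}=1/\theta_t$. Hence
\[
p_{t+1}(k\,|\,A)=\frac{q(k)^\rho}{\sum_{m\in A}q(m)^\rho}
\ge\theta_t\,q(k)\ge\beta_t\,p_t(k\,|\,A),
\]
and it remains to average over $A\sim\nu$.
\end{proof}

The third lemma is the main step. For $t\le s\le T$, let
\[
v_{t,s}:=h_t(a_t)\,\beta_t\cdots\beta_s\,\one(a_{t+1},\dots,a_s\ne a_t)
\]
be what is left in slot $s$ of the value stored in slot $t$. Then
$z_s(k)=\sum_{t\le s}\one(a_t=k)v_{t,s}$, and the total charge due to this value
is $V_t:=\sum_{s=t}^Tv_{t,s}$.

\begin{lemma}\label{lem.return}
For all $t\le T$ and $k\in\cK$, $\;\E[\one(a_t=k)V_t\,|\,\cF_t]\le h_t(k)$.
\end{lemma}
\begin{proof}
Let $B_s:=\{a_t=k\text{ and }a_{t+1},\dots,a_s\ne k\}\in\cF_{s+1}$.
Lemma~\ref{lem.stable} gives $\bar p_t(k)\beta_t\cdots\beta_s\le\bar p_{s+1}(k)$.
By \eqref{eq.pbar},
\begin{align*}
\bar p_t(k)\,\E[\one(a_t=k)V_t\,|\,\cF_t]
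&\le h_t(k)\sum_{s=t}^T\E[\one(B_s)\,\bar p_{s+1}(k)\,|\,\cF_t]\\
&=h_t(k)\sum_{s=t}^T\Prob(B_s,\ a_{s+1}=k\,|\,\cF_t)\;\le\;h_t(k)\,\bar p_t(k),
\end{align*}
because the events in the last sum are disjoint subsets of $\{a_t=k\}$. Divide by
$\bar p_t(k)$. If $\bar p_t(k)=0$, the claim is trivial.
\end{proof}

Summing Lemma~\ref{lem.return} over $t$ gives
$\E[\hR_T]\le\sum_t(\mathbf g_t+\mathbf h_t)=\sum_t\mathbf r_t$. Apply
Lemma~\ref{lem.ew} with $\mathbf x_t=\mathbf g_t$ and $\mathbf y_t=\bz_t$. By
\eqref{eq.pbar}, $\E[\bp_t^\top\mathbf g_t]=\E[g_t(a_t)]$ and
$\E[\bp_{t+1}^\top\bz_t]=\E[z_t(a_{t+1})]$. Therefore
\begin{equation}\label{eq.core}
\E[\Reg]\le\E\bigg[\frac{\ln K}{\eta_{T+1}}
+\sum_{t=1}^T\frac{\eta_t}2\sum_{k\in\cS_t}\bar p_t(k)+L\bigg],\qquad
L:=\sum_{t=1}^T\big[h_t(a_t)-z_t(a_{t+1})\big].
\end{equation}
Summing the entries of $\bz_s$ in \eqref{eq.est} shows that
$h_s(a_s)-z_{s-1}(a_s)=\|\bz_s\|/\beta_s-\|\bz_{s-1}\|$. Sum this over $s$ and use
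$1/\beta_s-1=c\eta_s+(1-\theta_s)/\beta_s$ to get
\begin{equation}\label{eq.L}
L\le\sum_{s=1}^Tc\eta_s\|\bz_s\|
+\sum_{s=1}^T(1-\theta_s)\frac{\|\bz_s\|}{\beta_s}+\|\bz_T\| .
\end{equation}
With a fixed stepsize and no cooperation, $\theta_s=1$ and $\|\bz_s\|\le K$. So
\eqref{eq.core} and \eqref{eq.L} already give
$\E[\Reg]\le\ln K/\eta+\eta KT+K$. The general statement needs two finer estimates.

\emph{The first sum in \eqref{eq.L}.} It equals $\sum_tD_t$, where
$D_t:=\sum_{s=t}^Tc\eta_sv_{t,s}$. By (as3), $D_t\le c\eta_tV_t$. By telescoping,
$D_t\le\sum_{s=t}^T(1/\beta_s-1)\beta_t\cdots\beta_s\le1$. Splitting according to
the value of $a_t$ and using Lemma~\ref{lem.return},
\begin{equation}\label{eq.D}
\E[D_t\,|\,\cF_t]\le\sum_{k\notin\cS_t}\min\{\bar p_t(k),\,c\eta_t\}.
\end{equation}

\emph{The other terms in \eqref{eq.L}.} We have
$\|\bz_s\|/\beta_s\le1+\|\bz_{s-1}\|$ and $\beta_s\le1/(1+\eta_s)$. Induction
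gives $\|\bz_s\|\le1/\eta_s$, and hence $\|\bz_s\|/\beta_s\le2/\eta_s$. Also
$1-\theta_s\le-\ln\theta_s=\eta_{s+1}(1/\eta_{s+1}-1/\eta_s)\ln K$. These terms
thus total at most
\begin{equation}\label{eq.rest}
2\ln K\sum_{s=1}^T\Big(\frac1{\eta_{s+1}}-\frac1{\eta_s}\Big)+\frac1{\eta_T}
\le\frac{2\ln K+1}{\eta_{T+1}} .
\end{equation}

Finally, $\frac{\mu+x}{\mu+y}\ge\min\{1,x/y\}$ for positive $\mu,x,y$, so
\begin{equation}\label{eq.Qlower}
\Big(\mu_t+\frac{\eta_t}2\Big)\bar Q_t\ge\frac{\eta_t}2\sum_{k\in\cS_t}\bar p_t(k)
+\sum_{k\notin\cS_t}\min\Big\{\bar p_t(k),\frac{\eta_t}2\Big\}.
\end{equation}
Insert \eqref{eq.L}--\eqref{eq.rest} into \eqref{eq.core}. The contribution of slot
$t$ is at most $2c$ times the right side of \eqref{eq.Qlower}, which proves
\eqref{eq.main}. The factor six follows from $2c\le6$ and $3\ln K+1\le6\ln K$.
\hfill$\square$

\subsection{Proof of Corollary \ref{cor.fixed}}\label{app.fixed}

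By \eqref{eq.core}, it suffices to improve $L\le\eta KT+K$ to $L\le\eta KT$. Let
$\beta=1/(1+\eta)$. Let $t+n_t$ be the next slot after $t$ in which server $a_t$ is
selected, with $n_t=\infty$ if there is none up to $T+1$. Then
$L=\sum_{t\le T}r_t(a_t)(1-\beta^{n_t})\le T-\sum_{t\le T}\beta^{n_t}$.

Suppose $m\le K$ distinct servers are selected in slots $1,\dots,T+1$. Exactly
$T+1-m$ of the $n_t$ are finite. Their sum equals the sum of the $m$ last selection
times minus the sum of the $m$ first ones, which is at most $m(T+1-m)$. Since
$n\mapsto\beta^n$ is convex and decreasing,
\[
\sum_{t\le T}\beta^{n_t}\ge(T+1-m)\beta^m\ge(T+1-K)\beta^K .
\]
The derivative of $(1-Kx)(1+x)^K$ is $-K(K+1)x(1+x)^{K-1}$, which is at most
$-K(K+1)x$ for $x\ge0$. Together with $\ln K\ge2(K-1)/(K+1)$, this gives
\[
T(1-K\eta)(1+\eta)^K\le T-\tfrac12TK(K+1)\eta^2=T-\tfrac12(K+1)\ln K\le T+1-K .
\]
Hence $\sum_t\beta^{n_t}\ge T(1-K\eta)$, and so $L\le\eta KT$. \hfill$\square$

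\subsection{Proof of Corollary \ref{cor.ada}}\label{app.ada}

Use $\bar Q_t\le d_t$ in \eqref{eq.main}, and let $\mu_t\to0$. This yields
$\E[\Reg]\le\E[3\sum_t\eta_td_t+5\ln K/\eta_{T+1}]$. Put $N_t:=\sum_{s\le t}d_s$.
Since $d_t\le K$,
\[
\eta_td_t\le\frac{d_t\sqrt{\ln K}}{\sqrt{N_t}}
\le2\sqrt{\ln K}\,\big(\sqrt{N_t}-\sqrt{N_{t-1}}\big).
\]
Sum over $t$, and note that $\ln K/\eta_{T+1}=\sqrt{(K+N_T)\ln K}$.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm.known}}\label{app.known}

Given $\cF_t$, the risk of server $k$ is observed with probability $\bar o_t(k)$.
Hence
\[
r_t(k)-\frac{\mu_t}{\mu_t+\bar o_t(k)}\le\E[\hat r_t(k)\,|\,\cF_t]\le r_t(k),
\qquad
\E[\hat r_t(k)^2\,|\,\cF_t]\le\frac1{\mu_t+\bar o_t(k)} .
\]
Take expectations in Lemma~\ref{lem.ew} with $\mathbf x_t=\hat{\mathbf r}_t$ and
$\mathbf y_t=\mathbf 0$. The left side is at least
$\sum_t\E[r_t(a_t)-(\mu_t+\eta_t/2)\bar Q_t]$, and the right side is at most
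$\sum_t\mathbf u^\top\mathbf r_t+\E[\ln K/\eta_{T+1}]$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop}}\label{app.prop}

(i) Let $r_t(1)=1/2$ and $r_t(2)=1$. Let $\cK_t=\{1,2\}$ with probability $1/8$,
and $\cK_t=\{1\}$ otherwise. The best list always uses server 1. Let $M_t$ count
the slots up to $t$ in which server 2 is reachable. In each of the other slots,
$\hat r_s(1)=1/(2+2\mu_s)\ge1/3$, so $\hat R_t(1)\ge(t-M_t)/3$. On the other hand,
\eqref{eq.saves} gives $\E[\hat R_t(2)]\le\E[M_t]=t/8$. By Markov's inequality,
\[
\Prob\big(\hat R_t(2)>\hat R_t(1)\big)\le\Prob\big(3\hat R_t(2)+M_t>t\big)\le\tfrac12 ,
\]
and for $t=0$ this probability is zero. When $\hat R_t(2)\le\hat R_t(1)$ and
$\cK_{t+1}=\{1,2\}$, server 2 is selected with probability at least $1/2$. By
(as2), every slot therefore selects server 2 with probability at least
$\frac12\cdot\frac18\cdot\frac12=\frac1{32}$. Each such selection adds $1/2$ to
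the regret.

(ii) Divide the $2T$ servers into $T$ pairs, and let $\cK_t$ be a uniformly random
pair. In each pair, an independent fair coin decides which server has risk $0$ in
all slots, and the other has risk $1$. The best list incurs no risk. When a pair
appears for the first time, any algorithm incurs expected risk $1/2$. Slot $t$
shows a new pair with probability at least $1-(t-1)/T$, so the expected number of
such slots is at least $T/2$. Averaged over the coins, the expected regret is at
least $T/4$. The same then holds for some fixed outcome of the coins.
\hfill$\square$

\end{document}
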